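# Dissolution of the informative eigenvector in the sparse stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic block model with positive connection rates and a common expected degree $\bar c>e$, held fixed as the number of nodes $N$ grows. For the modularity matrix at any fixed resolution parameter, the adjacency matrix, and the unnormalized and normalized Laplacians, we prove that every spectral interval containing $o(N)$ eigenvalues has vanishing overlap with the planted partition. In particular, however strong the block structure is, no eigenvector with a simple eigenvalue is linearly correlated with it. Even in a degenerate eigenspace, the squared overlap is asymptotically at most an explicit constant $\varrho\sim e^{-\bar c}$.

## Introduction

The spectral method rests on the expectation that a modular structure shows itself in an eigenvector. When the average degree is large enough, an eigenvalue leaves the spectral band at the detectability threshold, and its eigenvector is correlated with the modules [1]. Kawamoto and Kabashima carried this picture over to graphs of bounded average degree, for the Laplacians [2] and for the modularity matrix [3]. For the stochastic block model, their effective medium approximation gives a detectable phase whose threshold does not depend on the resolution parameter. It agrees well with simulations at $N=2\times10^4$. They left open the role of localized eigenvectors in that phase.

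Part of the answer is known. The largest adjacency eigenvalues of a sparse random graph are produced by nodes of high degree [4], and their eigenvectors are localized [5]. This motivated the non-backtracking matrix [6,7] and the Bethe Hessian [8,9], which detect the modules down to the Kesten–Stigum threshold. Localization at the edge, however, only says that the informative eigenvector is not the *leading* one. It might persist further inside the spectrum, where one could find it by discarding the localized eigenvectors. The detectable phase of [3] would then survive with a different choice of eigenvector.

In this paper we show that it does not survive in this sense. We treat any number of modules, with positive connection rates and a common expected degree $\bar c>e$. For the four standard matrices, no interval containing $o(N)$ eigenvalues overlaps with the planted partition, wherever the interval lies and however strong the modules are. To our knowledge, this was not known away from the spectral edge. The statement concerns the linear overlap, which is the order parameter of [2,3]. We do not analyze nonlinear rounding.

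The proof has to work at every value of the eigenvalue, so averaging over the spectral parameter is not available. We show instead that an informative eigenvector forces the cavity Green functions to be real. A theorem of Li [10] on random matrix products then produces so many near resonances that the eigenvector cannot be square integrable. Exact resonances are treated separately.

The use of a divergent second moment is in the spirit of Simon and Wolff [11]. The treatment of exact resonances is close to the work of Bordenave, Lelarge and Salez [12] and of Salez [13]. Those works concern square-summable eigenvectors of a tree, whereas the limit of an informative eigenvector is stationary and not square summable.

## Common framework for the four matrices

Each node $i$ receives an independent label $\sigma_i\in\{1,\dots,q\}$ with law $(p_r)$, where $p_r>0$. Nodes $i$ and $j$ are joined independently with probability $c_{\sigma_i\sigma_j}/N$. We assume throughout that
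$$
c_{rr'}=c_{r'r}>0,\qquad \sum_{r'}c_{rr'}p_{r'}=\bar c>e\quad\text{for every } r. \tag{1}
$$
Let $A$ be the adjacency matrix, $D$ the degree matrix, $\mathbf c$ the degree vector and $K$ the total degree. We consider
$$
B=A-\theta\,\frac{\mathbf c\mathbf c^{\top}}{K},\qquad A,\qquad D-A,\qquad I-D^{-1/2}AD^{-1/2}. \tag{2}
$$
The resolution parameter $\theta$ is any fixed real number. Isolated nodes are discarded for the last matrix.

Fix a function $f$ of the label with $\sum_rp_rf(r)=0$ and $\sum_r p_rf(r)^2=1$, and put $\mathbf f=(f(\sigma_i))_i$. For two equal modules, $\mathbf f$ is the planted spin vector. Let $(\lambda_k,\mathbf u_k)$ be an orthonormal eigenbasis of one of the matrices (2). For an interval $I$, possibly a single point, the squared overlap is
$$
w_N(I)=\frac1N\sum_{k:\ \lambda_k\in I}(\mathbf u_k^{\top}\mathbf f)^2 .
$$
Let $\varrho$ be the smallest root in $(0,1)$ of $\varrho=\exp(-\bar c\,e^{-\bar c\varrho})$.

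**Theorem 1.** *Assume (1), and take any of the matrices (2). For every $\delta>0$ there is $\varepsilon>0$ such that the following hold with probability tending to one.*

*(a) Every interval $I$ containing at most $\varepsilon N$ eigenvalues, counted with multiplicity, has $w_N(I)\le\delta$.*

*(b) Every real $\lambda$ has $w_N(\{\lambda\})\le\varrho+\delta$.*

The interval may depend on both the graph and the labels. Part (b) covers the eigenvalues of multiplicity of order $N$, which escape part (a). For $\bar c=6$, the value used in [3], we have $\varrho<0.003$. For large $\bar c$ we have $\varrho\sim e^{-\bar c}$, which is what the isolated nodes alone contribute to the kernel of $B$.

## Eigenfunctions on the limiting tree

The graph converges locally to the Galton–Watson tree with Poisson($\bar c$) offspring. Given the tree, the labels form a stationary reversible Markov chain with transition probabilities $c_{rr'}p_{r'}/\bar c$. The labelled tree is unimodular, so the mass transport principle applies [14].

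Let $(H,W)$ be one of $(A,1)$, $(A-D,1)$ and $(D^{-1}A,D)$. The matrix $B$ will be reduced to $A$ later. Let $\mathcal H$ be the space of real functions $\psi$ of the rooted labelled tree with $\mathbb E[W\psi^2]<\infty$. We write $\psi(x)$ for the value when the root is moved to $x$. Then $H$ is self-adjoint on $\mathcal H$, and it is reduced by the subspace
$$
\mathcal H_0=\{\psi:\ \mathbb E[\psi\mid\text{unlabelled tree}]=0\}
$$
(see the Appendix). A function is *local* if it depends on a ball of fixed radius.

The equation $H\psi=\lambda\psi$ reads
$$
M\psi=0,\qquad M=a+bD-A . \tag{3}
$$
In the three cases, $(a,b)$ is $(\lambda,0)$ with $\lambda\in\mathbb R$, $(\lambda,1)$ with $\lambda\le0$, and $(0,\lambda)$ with $|\lambda|\le1$. We call these three sets of $\lambda$ the *range*. We call $(a,b)=(0,\pm1)$ the *edge cases*.

A *finite eigenvector* is a finitely supported solution of (3) on a given tree. For integers $r$ and $\Delta$, let $Q_x$ be the orthogonal projection in $\ell^2(W)$ onto the finite eigenvectors supported within distance $r$ of $x$. Set $Q_x=0$ if some degree in that ball exceeds $\Delta$. The operator $\Pi_{r,\Delta}=\sum_xQ_x$ is bounded on $\mathcal H$ and preserves $\mathcal H_0$. Let $\mathcal M_\lambda$ be the span of all $\Pi_{r,\Delta}h$ with $h\in\mathcal H_0$ bounded and local.

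**Theorem 2.** *Assume (1). For every $\lambda$, the space $\ker(H-\lambda)\cap\mathcal H_0$ is the closure of $\mathcal M_\lambda$. Its elements vanish outside an event that depends only on the unlabelled tree and has probability at most $\varrho$.*

The proof occupies the rest of this section and the next three. All statements about trees are understood up to null sets.

Given an edge $io$, the *branch* at $i$ seen from $o$ is the component of $i$ after the edge is removed. We call $o$ its *parent* and the other component, with its labels, its *environment*. The *children* of the branch are the branches at the other neighbors of $i$, seen from $i$. Degrees always include the edge to the parent. For a typical edge, the two unlabelled components are independent Poisson trees.

Let $P_\lambda$ be the projection onto $\ker(H-\lambda)$. Until the end of the section on near resonances, we fix
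$$
\psi=P_\lambda h,\qquad h\in\mathcal H_0\ \text{bounded and local}.
$$
Such functions are dense in $\ker(H-\lambda)\cap\mathcal H_0$. The following cavity relation is derived in the Appendix.

**Lemma 1.** *There are a measurable set $\mathcal F$ of unlabelled branches and a real function $g$ on $\mathcal F$ with the following properties. Write $X=b-g$.*

*(i) If the branch is not in $\mathcal F$, then $\psi(o)$ is determined by the labelled branch.*

*(ii) If it is in $\mathcal F$, then $\psi(i)=\chi+g\,\psi(o)$, where $\chi$ is determined by the labelled branch.*

*(iii) If all its children are in $\mathcal F$ and $a+b+\sum_jX_j\ne0$, then it is in $\mathcal F$ and*
$$
g=\frac1{a+b+\sum_jX_j}. \tag{4}
$$

**Lemma 2.** *Let $\mathcal S$ be a measurable set of unlabelled branches on which $\psi(o)$ is determined by the labelled branch. Then $\psi(o)=0$ whenever the branch is in $\mathcal S$.*

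*Proof.* We may assume $\mathbb P(\mathcal S)>0$. With positive probability, a vertex has two branches in $\mathcal S$. By (1), their joint labelled law is equivalent to the product law. Each of them determines the value of $\psi$ at the vertex, so this value is a constant. The event of having a branch in $\mathcal S$ does not involve the labels, and $\psi\in\mathcal H_0$. Hence the constant is zero. ∎

We can now settle the edge cases. There, the vanishing of the quadratic form of $D\mp A$ gives $\psi(x)=\pm\psi(y)$ on every edge. Give an infinite labelled branch two independent environments. The branch is transient [15], so with positive probability simple random walk from $i$ never visits $o$. On that event we use the same walk in both trees.

The tree seen from the walker is stationary. Therefore $\psi$ at time $n$ is approximated in probability by a local function, uniformly in $n$. For large $n$ this local function takes the same value in the two trees. It follows that $\psi(i)$, and hence $\psi(o)$, does not depend on the environment. By Lemma 2, in the edge cases $\psi$ vanishes on infinite trees.

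In the next two sections we exclude the edge cases.

## Exact resonances

A *valuation* is a measurable map $\gamma$ from unlabelled branches to $\mathbb R\cup\{\infty,?\}$ that obeys the following rules.

- If some child has value $\infty$, then $\gamma=0$.
- If all children have real values $\gamma_j$, then $\gamma$ is given by (4) with $X_j=b-\gamma_j$ and $1/0=\infty$.
- Otherwise $\gamma=\,?$.

The rules are monotone: replacing a $?$ among the children by a value never changes an output that was already determined. Iteration from the constant $?$ therefore gives a minimal valuation $\gamma_0$, which every valuation extends. It takes countably many values. For any valuation put
$$
t=\bar c\,\mathbb P(\text{no child is }\infty),\qquad s=\bar c\,\mathbb P(\text{all children are real}).
$$

**Lemma 3.** *The only valuation with countably many values is $\gamma_0$. It satisfies $s<1<t$, $st<1$ and $s\le\bar c\varrho$.*

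*Proof.* Let $\gamma$ take countably many values. We first show $s\le1$ by a two-copy argument, as in [16].

Let $\epsilon_n$ be the probability that $\gamma$ changes when all subtrees at depth $n$ are resampled. By martingale convergence, $\epsilon_n\to0$. A constant valuation would have to equal $b$, with $b(a+b)=1$, and this occurs only in the edge cases. Hence $\epsilon_0>0$.

If exactly one child changes value and all the others are real, then the branch changes value. Thus
$$
\epsilon_{n+1}\ge s\,\epsilon_n e^{-\bar c\epsilon_n}.
$$
A positive sequence satisfying this can tend to zero only if $s\le1$.

The Poisson law and the rules give
$$
t=\bar c\,e^{-\bar c\,\mathbb P(\gamma=\infty)},\qquad \bar c\,\mathbb P(\gamma=\,?)=t-s,\qquad s=t\,e^{-(t-s)}. \tag{5}
$$
So $s=S(t)$, where $S(t)$ is the root in $(0,1]$ of $se^{-s}=te^{-t}$. For $t\le1$ we have $S(t)=t$. For $t>1$, the function $S$ is decreasing, and $t-1/t>2\ln t$ shows that $tS(t)<1$. The function $\Phi(t)=\ln t+S(t)$ is strictly increasing, because for $t>1$
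$$
\Phi'(t)=\frac{1-tS(t)}{t\,(1-S(t))}>0 .
$$

Let $t_0,s_0$ belong to $\gamma_0$. Then $t\le t_0$. If $\gamma=\infty$ and $\gamma_0\neq\infty$, all children are real under $\gamma$, but not all are real under $\gamma_0$. By (5), this gives $\ln(t_0/t)\le s-s_0$, that is, $\Phi(t_0)\le\Phi(t)$. Hence $t=t_0$ and $s=s_0$. The two valuations equal $?$ with the same probability, so they coincide.

Finally, $\bar c\,\mathbb P(\gamma_0=\infty)\le s_0$ gives $\Phi(t_0)\ge\ln\bar c>1=\Phi(1)$. Thus $t_0>1$ and $s_0t_0<1$. When $a=b=0$, a branch is $\infty$ exactly when all its children are $0$. In that case $\Phi(t_0)=\ln\bar c$, and iterating the rules gives $s_0=\bar c\varrho$. For any other $(a,b)$ the value of $t_0$ is at least as large, so $s_0\le\bar c\varrho$. ∎

From now on $s$ and $t$ refer to $\gamma_0$.

We next extract a valuation from $\psi$. Let $\mathcal N$ be the set of unlabelled branches for which $\psi(o)\ne0$ with positive conditional probability. Define $\mathcal L$ in the same way with $\psi(i)$. Lemmas 1(i) and 2 give $\mathcal N\subset\mathcal F$. All children of a branch in $\mathcal L$ are in $\mathcal N$. By Lemma 1(iii), the denominator in (4) therefore vanishes on $\mathcal I=\mathcal L\setminus\mathcal F$.

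Consider a branch in $\mathcal N\setminus\mathcal L$, so that $\psi(i)=0$. We claim that it has $g=0$ and a child in $\mathcal I$.

- If $g\neq0$, then $\psi(o)=-\chi/g$.
- If no child is in $\mathcal I$, then $\psi$ at each child equals $\chi_j$ or $0$, according to whether the child is in $\mathcal F$. Equation (3) at $i$ then determines $\psi(o)$.

In either case Lemma 2 contradicts the definition of $\mathcal N$, which proves the claim.

Assign the value $g$ on $\mathcal N$, the value $\infty$ on $\mathcal I$, and $?$ elsewhere. We have just shown that the rules reproduce every assigned value. Iteration therefore extends this assignment to a valuation $\bar\gamma$.

Now replace by $?$ every real value that is not an atom of the law of $\bar\gamma$. The result is again a valuation. Indeed, (4) is injective in each child, so by independence a child with a non-atomic value almost surely gives a non-atomic real output. By Lemma 3, the result is $\gamma_0$. In other words,
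$$
\text{every branch with an atomic value of }\bar\gamma\text{ has the same value under }\gamma_0. \tag{6}
$$

Let $\mathcal G\subset\mathcal F$ be the smallest set that contains $\mathcal N$ and is closed under the operation in Lemma 1(iii). On $\mathcal G$ we have $\bar\gamma=g$. A branch in $\mathcal G$ either lies in $\mathcal N\setminus\mathcal L$, where $g=\chi=0$, or has all its children in $\mathcal G$ and $g\ne0$.

The *cluster* of a branch in $\mathcal G$ consists of the vertices reached from its root through branches with $g\ne0$. It is empty if $g=0$. Let $\mathcal G_\infty$ be the set of branches with infinite cluster. Finite clusters give countably many values of $g$. Conversely, a value of $\gamma_0$ is determined in finitely many steps, so its cluster is finite. By (6),
$$
g=\gamma_0\ \text{ on }\mathcal G\setminus\mathcal G_\infty,\qquad\text{and the law of }g\text{ on }\mathcal G_\infty\text{ has no atoms}. \tag{7}
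$$

## Near resonances

**Lemma 4.** *Let $\Lambda\subset\mathbb R$ contain a nonzero number. Suppose that $b-1/(a+b+x_1+\dots+x_k)\in\Lambda$ whenever $k\ge0$, all $x_j\in\Lambda$, and the denominator is nonzero. Then the finite sums of elements of $\Lambda$ are dense in $\mathbb R$.*

*Proof.* Take a nonzero $x\in\Lambda$. For large $k$, the numbers $y_k=b-1/(a+b+kx)$ are distinct elements of $\Lambda$, and they converge to $b$. We check that $\Lambda$ contains numbers of both signs.

- If $b=0$, then $y_k$ and $x$ have opposite signs for large $k$.
- If $a=0$ and $0<|b|<1$, then $b-1/b\in\Lambda$ has the sign opposite to that of $b$.
- Let $b=1$ and $a<0$. We may assume $x>0$, so that $y_k\uparrow1$. For large $k$ we have $a+1+\lfloor-a\rfloor y_k\in(0,1)$, which produces a negative element.

A closed additive semigroup of $\mathbb R$ containing both signs is a group. The one generated by $\Lambda$ is not discrete, so it is $\mathbb R$. ∎

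We use the following case of Li's theorem [10, Theorem 1.1], which builds on the work of Bourgain and Dyatlov [17].

> Let $\mu$ be a compactly supported probability measure on $\mathrm{SL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $\pi$ be its stationary measure on the projective line $\mathbb R\cup\{\infty\}$. There is $\alpha>0$ such that, for every smooth compactly supported $\zeta:\mathbb R\to[0,1]$, we have $\int e^{\mathrm i\xi x}\zeta(x)\,d\pi(x)=O(|\xi|^{-\alpha})$ as $|\xi|\to\infty$.

**Lemma 5.** *We have $\chi=0$ on $\mathcal G$.*

*Proof.* If $g\ne0$, equation (3) at $i$ gives $\chi=g\sum_j\chi_j$. When $\mathbb P(\mathcal G_\infty)=0$, the lemma follows by induction on the size of the cluster. We therefore assume $\mathbb P(\mathcal G_\infty)>0$, and let $\rho$ be the conditional law of $g$ on $\mathcal G_\infty$.

*Step 1: a stationary measure with a density in $L^3(\rho)$.* Call a family of branches *moderate* if they all lie in $\mathcal G$ and $|\sum X_j|\le R$. Let $m$ be $\bar c$ times the probability that the children of a branch form a moderate family. We have
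$$
\mathbb P(\mathcal G_\infty)\le\mathbb P(\text{all children are in }\mathcal G)\,\bigl(1-e^{-\bar c\,\mathbb P(\mathcal G_\infty)}\bigr).
$$
Since $1-e^{-x}<x$, we can fix $R$ so large that $m>1$.

Consider the paths of length $n$ from the root that end in a branch of $\mathcal G_\infty$ and have a moderate family of side branches at each earlier vertex. Let $Z_n$ be their number divided by $m^n\mathbb P(\mathcal G_\infty)$. By (7), no denominator in (4) vanishes along such a path, so the whole branch is in $\mathcal G_\infty$.

By the Mecke formula for the Poisson law, $\mathbb EZ_n=1$. The same formula shows that the law of $g$ weighted by $Z_n$ is the image of $\rho$ under $n$ independent maps
$$
x\mapsto\frac1{y-x},\qquad y=a+2b+\sum_jX_j, \tag{8}
$$
where the sum is over a Poisson family conditioned to be moderate.

Three paths span a tree with at most two branching vertices. Dropping the conditions at those vertices gives
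$$
\mathbb EZ_n^3\le C\sum_{0\le j\le k\le n}m^{-2j-(k-j)}\le C'.
$$
Let $\pi$ be a limit point of the Cesàro averages of the weighted laws. It is stationary for (8). Hölder's inequality gives $\int u\,d\pi\le C\|u\|_{L^{3/2}(\rho)}$ for continuous $u\ge0$. Hence $\pi$ has a density in $L^3(\rho)$.

*Step 2: smoothing.* The variable $y$ in (8) is bounded, and by (7) it is not constant when $R$ is large. Two different maps (8) generate a nontrivial translation. Conjugating it by either map gives a unipotent element with a different fixed point. Hence the generated group is Zariski dense, and Li's theorem applies.

Choose $\zeta$ with $\int\zeta\,d\pi>0$. For large $k$, the $k$-th convolution power of $\zeta\pi$ has an integrable Fourier transform, and so a continuous density. Under $\pi^{\otimes k}$, the law of $X_1+\dots+X_k$ therefore dominates a positive multiple of Lebesgue measure on some interval. By Step 1 and Hölder's inequality, there are an open interval $J$ and $\kappa_1>0$ such that
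$$
\rho^{\otimes k}\bigl(|X_1+\dots+X_k-x|<\epsilon\bigr)\ge\kappa_1\epsilon^{3/2} \tag{9}
$$
for all $x\in J$ and all small $\epsilon$.

*Step 3: divergence of the norm.* Lemma 1(ii) and $\psi\in\mathcal H_0$ show that $\chi$ has mean zero given the unlabelled branch. Suppose that its conditional variance is at least $\kappa_2>0$ on a subset $\mathcal G_*\subset\mathcal G$ of positive probability. Choose $x_*$ in the support of $X$ on $\mathcal G_*$.

Lemma 4 applies to the support of $X$ on $\mathcal G$. So that support contains points $x_1,\dots,x_l$ with
$$
-(a+x_*+x_1+\dots+x_l)\in J .
$$
Let the root of the whole tree have exactly $1+l+k$ branches, as follows: one in $\mathcal G_*$ with $X$ near $x_*$, then $l$ in $\mathcal G$ with $X$ near $x_1,\dots,x_l$, and $k$ in $\mathcal G_\infty$. Equation (3) at the root is
$$
\Bigl(a+\sum_jX_j\Bigr)\psi=\sum_j\chi_j. \tag{10}
$$
By (9), with probability at least $\kappa_3\epsilon^{3/2}$ we have this configuration together with $|a+\sum_jX_j|<\epsilon$. This event does not involve the labels.

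Given the unlabelled tree and all labels outside the first branch, the law of the labels in that branch dominates $\kappa_0$ times the stationary law. Here $\kappa_0=\min c_{rr'}/\bar c>0$. The right-hand side of (10) thus has conditional second moment at least $\kappa_0\kappa_2$. We obtain
$$
\mathbb E[W\psi^2]\ge\kappa_0\kappa_2\kappa_3\,\epsilon^{-1/2}
$$
for all small $\epsilon$, which is impossible. ∎

Call a vertex *active* if all branches seen from it have real values under $\gamma_0$. The root is active with probability $s/\bar c\le\varrho$.

Suppose $\psi\ne0$ at the root. Then all its branches are in $\mathcal N$, and (10) with Lemma 5 gives $a+\sum_jX_j=0$. By (7) and independence, none of these branches is in $\mathcal G_\infty$. So the root is active. By density,
$$
\text{every element of }\ker(H-\lambda)\cap\mathcal H_0\text{ vanishes at inactive vertices.} \tag{11}
$$

This proves the second assertion of Theorem 2 outside the edge cases. In the edge cases it remains to note that the tree is finite with probability at most $\varrho$. To see this, take $b=0$ and $a$ transcendental. Then the root of every finite tree is active.

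## Completeness of the finite eigenvectors

Clearly $\mathcal M_\lambda\subset\ker(H-\lambda)\cap\mathcal H_0$. Let $\psi$ now be an element of the latter space that is orthogonal to $\mathcal M_\lambda$. We must show $\psi=0$.

Mass transport gives $0=\langle\psi,\Pi_{r,\Delta}\psi\rangle=\mathbb E\|Q_{\rm root}\psi\|^2$. So, almost surely, $\psi$ is orthogonal in the weight $W$ to every finite eigenvector. In the edge cases $\psi$ lives on finite trees, and we are done. We exclude them again.

Call a vertex *pinned* if some branch seen from it has $\gamma_0=\infty$. Let $y$ be an inactive neighbor of an active vertex $x$. The branch at $y$ seen from $x$ is real, and the branch at $x$ seen from $y$ is real or $\infty$. The rules then force $y$ to be pinned.

A branch with $\gamma_0\neq\,?$ carries a finitely supported function $\varphi$ with $M\varphi=\beta\delta_i$ on the branch. Here $(\varphi(i),\beta)=(\gamma_0,1)$ if $\gamma_0$ is real, and $(\varphi(i),\beta)=(1,0)$ if $\gamma_0=\infty$. This follows by induction. If all children are real, normalize $\delta_i+\sum_j\varphi_j$. If child $j$ is $\infty$, take $-\varphi_j$.

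Consequently every pinned vertex $y$ has a finitely supported $\varphi_y$ with $M\varphi_y=\delta_y$ on the whole tree. Define
$$
v(y)=\sum_xW(x)\varphi_y(x)\psi(x).
$$
This does not depend on the choice of $\varphi_y$, since two choices differ by a finite eigenvector.

For an active $x$ adjacent to a pinned $y$, put $\omega(x,y)=\psi(x)v(y)$. By (3) and (11),
$$
\sum_x\omega(x,y)=0\qquad\text{for every pinned }y. \tag{12}
$$
The components formed by active vertices are finite, because the expected number of active paths of length $n$ from the root is $O(s^n)$. For such a component $\tau$, the function
$$
\psi1_\tau+\sum_{x\in\tau}\ \sum_{y\sim x,\ y\text{ pinned}}\psi(x)\varphi_y
$$
is a finite eigenvector. Its orthogonality to $\psi$ gives
$$
\sum_{x\in\tau}W(x)\psi(x)^2=-\sum_{x\in\tau}\sum_y\omega(x,y). \tag{13}
$$
If $\omega$ were integrable, mass transport with (12) and (13) would give $\psi=0$. We do not know this, so we show that $\omega$ is integrable outside a set of edges that does not percolate.

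Fix a large $L$. Call a branch of value $\infty$ *tame* if it has a function $\varphi$ as above, with $|\varphi|\le L$, supported in a connected set of at most $L$ vertices that contains its root and has all degrees at most $L$. Call an edge $xy$ *good* if $x$ is active, $y$ sees a tame branch, and both have degree at most $L$. Call every other edge with an active endpoint *bad*.

On a good edge, $|\omega|$ is bounded by a constant times the sum of $\psi^2$ over a ball of fixed radius in the subgraph of vertices of degree at most $L$. So $\omega$ is integrable on good edges.

**Lemma 6.** *For large $L$, the bad edges form only finite components.*

*Proof.* We count bad paths $x_0,\dots,x_n$ from the root. By the Mecke formula, each step contributes a factor $\bar c$, and the vertices carry independent Poisson families of side branches. We reveal these families in order. Let $\beta_j$ be the value under $\gamma_0$ of the branch at $x_{j-1}$ seen from $x_j$. It is known before the side branches of $x_j$ are revealed.

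Call an interior vertex $x_j$ *ordinary* if all its side branches are real, or if $\beta_j=\infty$ and no side branch is $\infty$. The conditional probability of this event, multiplied by $\bar c$, is $s$ when $\beta_j\ne\infty$ and $t$ when $\beta_j=\infty$. In the latter case $\beta_{j+1}=0$. A run of $\ell$ ordinary vertices therefore has weight at most $C(st)^{\ell/2}$, which is summable by Lemma 3.

Call $x_j$ *rare* if its degree exceeds $L$, or if it has a side branch of value $\infty$ that is not tame. The weight $\delta_L$ of this event tends to zero as $L\to\infty$.

Suppose that an interior vertex $x_j$ of a bad path is neither ordinary nor rare. It is inactive, so $x_{j+1}$ is active and $\beta_{j+1}$ is real. If no side branch of $x_j$ were $\infty$, one of them would be $?$. The rules would then force $\beta_j=\infty$, making $x_j$ ordinary. Hence $x_j$ has a side branch of value $\infty$, and that branch is tame. Since the next edge is bad, $x_{j+1}$ has degree larger than $L$.

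Apart from its ends, a bad path thus consists of ordinary runs separated by rare vertices, each possibly preceded by one vertex of weight at most $\bar c$. The expected total number of bad paths is at most $C'\sum_{k\ge0}(C'\delta_L)^k$, with $C'$ independent of $L$. This is finite for large $L$. ∎

For a vertex $u$, put $\xi(u)=\sum_x\omega(x,u)-\sum_y\omega(u,y)$, where both sums run over good edges. Then $\xi$ is integrable, and $\mathbb E\xi=0$ by mass transport.

Sum (12) and (13) over a component $\mathcal C$ of the graph of bad edges, counting isolated vertices as components. The bad edges cancel, and we get
$$
\sum_{u\in\mathcal C}W(u)\psi(u)^2=\sum_{u\in\mathcal C}\xi(u).
$$
By mass transport, averaging over finite components preserves expectations. Hence $\mathbb E[W\psi^2]=\mathbb E\xi=0$. This completes the proof of Theorem 2.

## Stochastic block model

*Proof of Theorem 1.* A bounded local $h\in\mathcal H_0$ defines a vector $h_N$ on the graph. We set it to zero where the relevant ball contains a cycle. Let $\nu_N^h$ be the spectral measure of $h_N/\sqrt N$ for $H$, in the inner product with weight $W$. Let $\nu^h$ be the spectral measure of $h$ in $\mathcal H$.

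Each moment of $\nu_N^h$ is the average of a local function that is polynomially bounded in the size of a ball. It converges in probability to the corresponding moment of $\nu^h$. By (A.1), these moments determine $\nu^h$. Hence $\nu_N^h\to\nu^h$ weakly in probability.

For $B$ the limit is the same as for $A$. Indeed, expand $N^{-1}h_N^{\top}B^kh_N$. Every term containing $\theta$ has a factor $N^{-1}h_N^{\top}A^j\mathbf c$, and its other factors are bounded in probability. That factor tends to zero because $h\in\mathcal H_0$.

Now take $F=W^{-1/2}f(\sigma_{\rm root})$. Up to a reflection and shift of the spectrum, $w_N=\nu_N^F$. The label of the root is independent of the unlabelled tree, so Theorem 2 gives
$$
\nu^F(\{\lambda\})=\|P_\lambda F\|^2\le\varrho
$$
for every $\lambda$. Part (b) follows from weak convergence.

For part (a) we need two facts.

*First, each $\lambda$ has a neighborhood $U_\lambda$ and a number $\varepsilon_\lambda>0$ such that, with probability tending to one, every interval $I\subset U_\lambda$ containing at most $\varepsilon_\lambda N$ eigenvalues has $w_N(I)\le\delta/2$.*

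If $P_\lambda F=0$, this follows from weak convergence. Otherwise, Theorem 2 gives $h\in\mathcal M_\lambda$ with
$$
\nu^{F-h}(\{\lambda\})=\|P_\lambda F-h\|^2<\delta/4 .
$$
Up to an error of norm $o(\sqrt N)$, the vector $h_N$ is a sum of finite eigenvectors, and so an exact eigenvector with eigenvalue $\lambda$. A finite eigenvector of any fixed shape occurs at order $N$ disjoint places. So $\lambda$ has multiplicity of order $N$, and $\lambda\notin I$ when $\varepsilon_\lambda$ is small. Therefore $\nu_N^F(I)\le\nu_N^{F-h}(U_\lambda)+o(1)$, which is below $\delta/2$ when $U_\lambda$ is small.

For $B$, the multiplicity drops by at most one, and we must also make $h_N$ orthogonal to $\mathbf c$. This is automatic if all finite eigenvectors with eigenvalue $\lambda$ are orthogonal to the degree vector. Otherwise, summing disjoint copies of one that is not gives an eigenvector $\mathbf e$ with $\|\mathbf e\|^2=O(N)$ and $\mathbf c^{\top}\mathbf e$ of order $N$. Since $\mathbf c^{\top}h_N=o(N)$, it suffices to subtract $o(1)\,\mathbf e$.

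*Second, every nonempty open subinterval of the range contains order $N$ eigenvalues.*

Choose $\lambda$ in the subinterval, avoiding the edge cases and the countably many values at which a finite branch has value $\infty$. Lemma 4 applies to the values of $b-\gamma_0$ on finite branches. So there are finite trees whose Green function at the root, $1/(a+\sum_jX_j)$, is arbitrarily large or infinite. They have eigenvalues arbitrarily close to $\lambda$. Each finite tree occurs as a component order $N$ times, which proves the claim.

To conclude, choose a compact subinterval $J$ of the range outside which $w_N$ has mass at most $\delta/2$ with probability tending to one. Cover $J$ by finitely many $U_\lambda$. Let $I$ contain at most $\varepsilon N$ eigenvalues, with $\varepsilon$ small. By the second fact, $I\cap J$ is so short that it lies in a single $U_\lambda$. The first fact gives $w_N(I)\le\delta$. ∎

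The information is not lost from the spectrum. It is spread over a band whose share of the eigenvalues is positive but can be extremely small.

**Proposition.** *There are absolute constants $C,\kappa>0$ with the following property. Take two equal modules with $\Gamma=(c_{\rm in}-c_{\rm out})/2\bar c\in(0,1)$ and $\Gamma^2\bar c\ge C$, and let $\theta\ge0$. With probability tending to one, the interval $I=(\Gamma\bar c/2,\infty)$ contains at most $3\cdot2^{-\kappa\Gamma^2\bar c^2}N$ eigenvalues of $B$, and*
$$
w_N(I)\ge1-\frac4{\Gamma^2\bar c}-o(1).
$$

*Proof.* The measure $\nu^F$ has mean $\Gamma\bar c$ and variance $\bar c$. Chebyshev's inequality gives the bound on $w_N(I)$.

For the count we use [18, Theorem 2.1]. With $d=c_{\rm in}$, it states that if the edges at any set of at most $10N/d$ nodes are deleted, and the resulting matrix $A'$ has maximum degree at most $d'$, then $\|A'-\mathbb E[A\mid\sigma]\|\le C_0(\sqrt d+\sqrt{d'})$ with probability tending to one.

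Delete the edges at nodes of degree above $d'=\kappa\Gamma^2\bar c^2$. We choose $\kappa$ small and then $C$ large, so that $d'\ge6\bar c$ and the norm is below $\Gamma\bar c/3$. The Poisson tail shows that there are at most $2\cdot2^{-d'}N$ such nodes. The matrix $\mathbb E[A\mid\sigma]$ has rank two up to $o(1)$. Interlacing gives the count for $A$, and $B\preceq A$ gives it for $B$. ∎

## Summary and discussion

For the stochastic block model under (1), we showed that the modularity matrix, the adjacency matrix and the two Laplacians have no linearly informative eigenvector outside their eigenspaces of dimension of order $N$. The small overlap that remains in those eigenspaces comes entirely from finitely supported eigenvectors.

The universality in $\theta$ found in [3] holds in a strong form, since the whole limiting spectral measure of the planted vector is independent of $\theta$. The detectable phase found there, on the other hand, does not correspond to any single eigenvector in the limit. The Proposition suggests why simulations nevertheless see one. When the modules are strong, the fraction of eigenvalues with which it can mix is at most exponentially small in $\bar c^2$, so a graph of moderate size may have none.

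Three questions remain. Our argument gives no rate of decay in $N$. It does not cover $\bar c\le e$, where Lemma 6 can become critical. It also does not exclude that a nonlinear function of an eigenvector, such as the signs of entries that are negligible in norm, is correlated with the modules.

## Appendix: Derivation of the cavity relation

For $H=D^{-1}A$, self-adjointness is the reversibility of simple random walk. In the other two cases, $H$ is symmetric on the invariant domain $\bigcap_{p<\infty}L^p$ by mass transport. Write $D+A=D(1+D^{-1}A)$. The operator $D^{-1}A$ is a contraction on every $L^p$ of the degree-biased measure. Hölder's inequality therefore gives, for bounded $h$,
$$
\|H^kh\|^2\le\|h\|_\infty^2\,\mathbb E\bigl[(D+A)^{2k}1\bigr]\le4^k\|h\|_\infty^2\,\mathbb E D^{2k}\le\|h\|_\infty^2(Ck)^{2k}. \tag{A.1}
$$
So bounded functions are analytic vectors, and $H$ is essentially self-adjoint by Nelson's theorem. Given the tree, the law of the labels does not depend on the root. Hence conditioning on the unlabelled tree commutes with $H$, and $\mathcal H_0$ reduces $H$.

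*Proof of Lemma 1.* In the two unbounded cases, let $H_\Delta$ be $H$ with the rows and columns of vertices of degree above $\Delta$ set to zero. In the bounded case let $H_\Delta=H$. Then $H_\Delta\to H$ on the domain above, and hence in the strong resolvent sense.

By the spectral theorem, we can choose $\eta_n\downarrow0$ and $\Delta_n\uparrow\infty$ such that, with $z_n=\lambda+\mathrm i\eta_n$,
$$
\psi_n=\mathrm i\eta_n(z_n-H_{\Delta_n})^{-1}h\longrightarrow\psi
$$
almost surely at every vertex.

Let $G_n$ be the inverse of the restriction of $W(z_n-H_{\Delta_n})$ to a branch, defined through the resolvent in $\ell^2(W)$. Put $g_n=G_n(i,i)$. These depend only on the unlabelled branch. Let $\mathcal F$ be the set of branches for which $g_n$ converges to a real number, and call the limit $g$. The Schur complement formula at $i$ gives (iii).

Give a labelled branch two conditionally independent environments, and mark the second by a prime. For all large $n$,
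$$
\psi_n(i)-\psi_n'(i)=g_n\bigl[\psi_n(o)-\psi_n'(o)\bigr]+\mathrm i\eta_n\sum_xG_n(i,x)W(x)\bigl[h(x)-h'(x)\bigr]. \tag{A.2}
$$
The sum runs over the branch. It has finitely many nonzero terms because $h$ is local.

To justify (A.2), fix $\Delta$. Restrict to the event that, in both trees, the ball around $i$ of radius two more than the range of $h$ has at most $\Delta$ vertices. For large $|z|$, the function $(z-H_\Delta)^{-1}h$ is given by a Neumann series in the supremum norm. The difference of its two versions solves a linear equation on the branch with a finitely supported source. Inverting that equation by the same series gives (A.2) for the resolvents, before multiplication by $\mathrm i\eta$.

On the chosen event, both sides are analytic $L^1$-valued functions of $z$ in the upper half-plane. Here we use that the tree rooted at $i$, or at $o$, has density $D/\bar c$ with respect to the Galton–Watson law. So the identity holds at $z_n$. The chosen events exhaust the probability space as $\Delta\to\infty$.

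The Ward identity reads $\eta_n\sum_xW(x)|G_n(i,x)|^2=|\operatorname{Im}g_n|$. It shows that the last term of (A.2) is
$$
O\bigl(\sqrt{\eta_n|g_n|}\bigr)=o(1+|g_n|).
$$
Suppose $\psi(o)\ne\psi'(o)$. Then (A.2) forces $g_n$ to be bounded, and hence to converge to the real number $[\psi(i)-\psi'(i)]/[\psi(o)-\psi'(o)]$. Outside $\mathcal F$ we therefore have $\psi(o)=\psi'(o)$, which is (i). On $\mathcal F$, the limit of (A.2) says that $\psi(i)-g\psi(o)$ is the same in the two environments, which is (ii). ∎

## References

[1] R. R. Nadakuditi and M. E. J. Newman, *Graph spectra and the detectability of community structure in networks*, Phys. Rev. Lett. **108** (2012) 188701.

[2] T. Kawamoto and Y. Kabashima, *Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors*, arXiv:1502.06775.

[3] T. Kawamoto and Y. Kabashima, *Detectability of the spectral method for sparse graph partitioning*, arXiv:1509.06484.

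[4] M. Krivelevich and B. Sudakov, *The largest eigenvalue of sparse random graphs*, Combin. Probab. Comput. **12** (2003) 61.

[5] E. Hiesmayr and T. McKenzie, *The spectral edge of constant degree Erdős–Rényi graphs*, Random Structures Algorithms (2025).

[6] F. Krzakala et al., *Spectral redemption in clustering sparse networks*, Proc. Natl. Acad. Sci. USA **110** (2013) 20935.

[7] C. Bordenave, M. Lelarge and L. Massoulié, *Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs*, Ann. Probab. **46** (2018) 1.

[8] L. Stephan and Y. Zhu, *Community detection with the Bethe-Hessian*, arXiv:2411.02835.

[9] D. Dong and T. McKenzie, *Bethe Hessian recovery through the Kesten–Stigum regime*, arXiv:2610.41802.

[10] J. Li, *Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups*, Ann. Sci. Éc. Norm. Supér. **55** (2022).

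[11] B. Simon and T. Wolff, *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians*, Comm. Pure Appl. Math. **39** (1986) 75.

[12] C. Bordenave, M. Lelarge and J. Salez, *The rank of diluted random graphs*, Ann. Probab. **39** (2011) 1097.

[13] J. Salez, *Spectral atoms of unimodular random trees*, J. Eur. Math. Soc. **22** (2020) 345.

[14] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12** (2007) 1454.

[15] R. Lyons, *Random walks and percolation on trees*, Ann. Probab. **18** (1990) 931.

[16] D. Aldous and A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. **15** (2005) 1047.

[17] J. Bourgain and S. Dyatlov, *Fourier dimension and spectral gaps for hyperbolic surfaces*, Geom. Funct. Anal. **27** (2017) 744.

[18] C. M. Le, E. Levina and R. Vershynin, *Concentration and regularization of random graphs*, Random Structures Algorithms **51** (2017) 538.
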